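# Satisfiability for Knowing How over Open-Ended Action Theories is ExpSpace-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the logic of knowing how over linear plans when formulas can also describe what the actions do. We add the modal μ-calculus, public announcements and finite-trace temporal goals. We assume an infinite set of action symbols, and that knowing-how and announcement operators apply only to formulas without free fixpoint variables. We prove that satisfiability and finite satisfiability differ, and that both are ExpSpace-complete. Hardness arises as soon as the basic, NP-complete logic is given one ordinary box ranging over all actions. Adding only public announcements preserves NP-completeness.

## 1 Introduction

In the logic $\mathfrak L(\mathsf{Kh})$ of Wang (2015, 2018), the formula $\mathsf{Kh}(\psi,\chi)$ says that a single sequence of actions is guaranteed to lead from every $\psi$-state to a $\chi$-state. Model checking is PSpace-complete (Demri and Fervari, 2023). Satisfiability is only NP-complete, as Areces et al. (2026) showed by improving the $\Sigma_2^{\mathsf P}$ bound of Areces et al. (2023).

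Their proof explains the gap. The language says nothing about individual transitions, so each required ability can be supplied by a new action that jumps straight to the goal. For the same reason, the language cannot pose a basic question about ability: given what we know about the actions, and given that the agent knows how to do certain things, what else must it know how to do? This question requires an *action theory*, that is, formulas describing preconditions, effects and long-term behaviour.

**Contributions.** We determine the complexity of this kind of reasoning. Our logic $\mathfrak L^\mu(\mathsf{Kh})$ combines $\mathsf{Kh}$ with:

- the modal μ-calculus (Kozen, 1983), with a box $[a]$ for each action and a box $\Box$ for all actions together, which subsumes PDL and CTL;
- temporal goals, which include the intermediate constraints of Li and Wang (2017);
- public announcements (Plaza, 1989), considered for knowing how by Wang (2018) and Areces et al. (2022).

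Throughout, the set of action symbols is infinite, so a theory never names all the actions. Also, fixpoint variables do not occur free under $\mathsf{Kh}$ or announcements. Under these assumptions we prove the following.

1. Satisfiability and finite satisfiability for $\mathfrak L^\mu(\mathsf{Kh})$ are ExpSpace-complete, although the finite model property fails.
2. Both lower bounds hold for $\mathfrak L(\mathsf{Kh})$ extended only with $\Box$, or only with the boxes $[a]$.
3. A satisfiable formula has a model whose witness plans have at most doubly exponential length, and such lengths can be necessary.
4. For $\mathfrak L(\mathsf{Kh})$ extended only with announcements, satisfiability is NP-complete.

We know of no earlier decision procedure for satisfiability of Wang's modality combined with action modalities or with announcements. The closest results concern one given system. Conformant planning in a succinctly presented domain is ExpSpace-complete (Haslum and Jonsson, 1999; De Giacomo and Vardi, 1999), and Li, Yu and Wang (2017) treat such planning as model checking. Our lower bounds follow that line. In our upper bound the system is unknown and possibly infinite. It must admit some plans, of unknown lengths, while admitting no plan for certain other tasks.

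**Outline.** Section 2 defines the logic and gives a normal form. Section 3 proves the upper bound. Section 4 gives the lower bounds, the bounds on plan length and the NP fragment. Section 5 concludes.

## 2 Preliminaries

### 2.1 The logic $\mathfrak L^\mu(\mathsf{Kh})$

**Syntax.** Let $\mathsf{Prop}$ and $\mathsf{Act}$ be countably infinite sets of propositional symbols and action symbols.

**Definition 1.** *Formulas* $\varphi$ and *goals* $\Phi$ are given by

$$\varphi ::= p\mid Z\mid\neg\varphi\mid\varphi\vee\varphi\mid[a]\varphi\mid\Box\varphi\mid\mu Z.\varphi\mid[!\gamma]\psi\mid\mathsf{Kh}(\psi;\Phi),$$

$$\Phi ::= \psi\mid\neg\Phi\mid\Phi\vee\Phi\mid\mathsf X\Phi\mid\Phi\,\mathsf U\,\Phi .$$

Here $p\in\mathsf{Prop}$, $a\in\mathsf{Act}$, and $Z$ occurs only positively in $\mu Z.\varphi$. The formulas $\gamma,\psi$ are *sentences*: they have no free variables. The sentences from which a goal is built are its *leaves*. A sentence is *plain* if it contains neither $\mathsf{Kh}$ nor announcements.

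**Semantics.** A *model* is a labelled transition system $\mathfrak M=\langle S,(R_a)_{a\in\mathsf{Act}},V\rangle$ with $S\ne\emptyset$. Put $R=\bigcup_aR_a$. A *path* of length $n\geq0$ is a sequence $s_0\dots s_n$ in which consecutive states are related by $R$. It is *inside* $\gamma$ if all its states satisfy $\gamma$. We write $\mathfrak M|\gamma$ for the restriction of $\mathfrak M$ to the states satisfying $\gamma$.

**Definition 2.** A *plan* is a word $\pi=a_1\dots a_n\in\mathsf{Act}^*$. An *execution* of $\pi$ is a path $s_0\dots s_n$ with $(s_{k-1},s_k)\in R_{a_k}$ for all $k$. The plan is *strongly executable* (SE) at $s$ if every execution from $s$ of a proper prefix of $\pi$ can be extended by the next action of $\pi$.

**Definition 3.** Boolean connectives and fixpoints have their usual meaning, and $[a]$ and $\Box$ are the boxes of $R_a$ and $R$. The formula $[!\gamma]\psi$ holds at $s$ if $\gamma$ fails at $s$ or $\psi$ holds at $s$ in $\mathfrak M|\gamma$.

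Goals are evaluated on finite paths. A leaf is evaluated at the first state, $\mathsf X$ requires a next state, and $\mathsf U$ is the usual until.

The formula $\mathsf{Kh}(\psi;\Phi)$ holds everywhere if some plan is SE at all $\psi$-states and all its executions from these states satisfy $\Phi$. Such a plan is a *witness*. Otherwise the formula holds nowhere.

Let $\mathit{last}=\neg\mathsf X\top$ and $\mathsf F\Phi=\top\,\mathsf U\,\Phi$. Wang's modality is
$$\mathsf{Kh}(\psi,\chi)=\mathsf{Kh}(\psi;\mathsf F(\mathit{last}\wedge\chi)).$$
An intermediate constraint $\xi$ is imposed by adding $\neg\mathsf{XF}(\neg\mathit{last}\wedge\neg\xi)$ to the goal. The universal modality is $\mathsf A\psi=\mathsf{Kh}(\neg\psi,\bot)$, and $\mathsf E$ is its dual.

The logic $\mathfrak L(\mathsf{Kh})$ has only Boolean connectives and Wang's modality. We write $\mathfrak L(\mathsf{Kh},[\cdot])$, $\mathfrak L(\mathsf{Kh},\Box)$ and $\mathfrak L(\mathsf{Kh},!)$ for its extensions by the boxes $[a]$, by $\Box$, and by announcements.

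**Example 1.** The formula
$$\mathsf A(p\to\Box q)\wedge\mathsf{Kh}(p,r)\wedge\mathsf E(p\wedge\neg r)\to\mathsf{Kh}(p,q)$$
is valid. The witness for $\mathsf{Kh}(p,r)$ is nonempty, and its first action witnesses $\mathsf{Kh}(p,q)$. Thus prefixes of witnesses create further abilities.

**Example 2.** The sentence
$$\mathsf A\big(\langle a\rangle\top\wedge(p\to[a]p)\wedge\mu Z.(p\vee[a]Z)\big)\wedge\neg\mathsf{Kh}(\top,p)$$
holds on $\mathbb N$ when $p$ is true only at $0$ and the only transitions are $n\xrightarrow{a}\max(n-1,0)$. It has no finite model. On a model with $N$ states, the first conjunct makes $a^N$ a witness for $\mathsf{Kh}(\top,p)$.

### 2.2 The satisfiability problems

For a logic $\mathcal L$, the problem $\mathsf{SAT}(\mathcal L)$ asks whether a given sentence holds at some state of some model. The problem $\mathsf{FINSAT}(\mathcal L)$ asks for a model with finitely many states. "Exponential" means $2^{\mathrm{poly}}$ in the length of the input.

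An infinite sequence of natural numbers, called *priorities*, satisfies the *parity condition* if the largest one occurring infinitely often is even. We use three standard facts.

- In a parity game, each player has one positional strategy that wins from all her winning positions (Emerson and Jutla, 1991).
- A Büchi automaton with $m$ states can be determinized into a parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities (Piterman, 2007).
- A goal can be translated in exponential time into a nondeterministic finite automaton (NFA) reading the truth values of its leaves (De Giacomo and Vardi, 2013).

The *cost* of a finite sequence of priorities is the largest number of occurrences of an odd $p$ in a contiguous factor with no entry above $p$. An NFA with priorities on its transitions is *limited* if, for some $K$, every accepted word has an accepting run of cost at most $K$.

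**Proposition 1** (Kirsten, 2005). *Limitedness is decidable in polynomial space.*

These automata are Kirsten's nested distance desert automata. Priority $2g-1$ increments counter $g$, priority $2g$ resets it, and both reset all lower counters.

### 2.3 Specifications

An *atom* is an expression $\mathsf{Kh}^\gamma(\psi;\Phi)$ in which $\gamma$, $\psi$ and the leaves of $\Phi$ are plain. It holds in $\mathfrak M$ if some plan is SE in $\mathfrak M|\gamma$ at all $(\gamma\wedge\psi)$-states, and all its executions in $\mathfrak M|\gamma$ from these states satisfy $\Phi$. Here all sentences are evaluated in $\mathfrak M$. A *specification* is a conjunction

$$\Theta=\bigwedge_{i\in I}\mathsf{Kh}^{\gamma_i}(\psi_i;\Phi_i)\ \wedge\ \bigwedge_{j\in J}\neg\mathsf{Kh}^{\gamma_j}(\psi_j;\Phi_j),$$

where $I,J$ are disjoint finite sets of positive integers and $J\neq\emptyset$. The next lemma adapts the guessing step of Areces et al. (2026).

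**Lemma 1.** *A nondeterministic polynomial-time procedure turns a sentence $\varphi$ into a specification, so that $\varphi$ is (finitely) satisfiable iff some output is. For $\varphi\in\mathfrak L(\mathsf{Kh},!)$, all atoms produced have the form $\mathsf{Kh}^\gamma(\psi,\chi)$ with $\gamma,\psi,\chi$ propositional.*

*Proof.* For $g$ equal to $\top$ or to a fresh propositional symbol, define a translation $(\cdot)^g$ that also emits conjuncts. It fixes propositional symbols and variables, and commutes with Boolean, fixpoint and temporal operators. The other cases are:

- $([a]\theta)^g=[a](g\to\theta^g)$, and likewise for $\Box$.
- $([!\gamma]\psi)^g=g'\to\psi^{g'}$ for a fresh $g'$. Emit $\mathsf A(g'\leftrightarrow(g\wedge\gamma^g))$.
- $\mathsf{Kh}(\psi;\Phi)^g$ is guessed to be $\top$ or $\bot$. Emit $\mathsf{Kh}^g(\psi^g;\Phi^g)$ or its negation accordingly.

Finally, emit $\mathsf E\varphi^\top$, which is a negated atom.

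If $\mathfrak M$ satisfies the emitted conjuncts, induction shows that at $g$-states, $\theta^g$ has the same value in $\mathfrak M$ as $\theta$ has in $\mathfrak M|g$. (For open $\theta$, intersect the values of the variables with the $g$-states.) So $\varphi$ holds somewhere in $\mathfrak M$.

Conversely, given a model of $\varphi$, interpret each $g'$ by its definition and guess the true value of each atom. ∎

## 3 The Satisfiability Problems of $\mathfrak L^\mu(\mathsf{Kh})$ are in ExpSpace

Fix a specification $\Theta$, and let $\Sigma$ be the set of actions named in it. Let $\Gamma$ consist of all $\gamma_k$, $\psi_k$ and leaves of $\Phi_k$ for $k\in I\cup J$, and all $\langle a\rangle\gamma_j$ for $a\in\Sigma$, $j\in J$. The proof has three steps.

(a) We show that only the lengths of the witnesses matter.

(b) Given these lengths, we replace the model by a finite certificate. Finiteness of the model becomes a bound on costs.

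(c) We bound the lengths and check certificates with automata.

### 3.1 Eliminating the witness plans

A *graph* has edges labelled in $\Sigma\cup\{*\}$, where $*\notin\Sigma$. A *labelled graph* also specifies which sentences of $\Gamma$ hold at each node.

A *skeleton* is a transition system over $\Sigma\cup\{*\}$, viewed as a labelled graph through the true values of $\Gamma$. The skeleton of a model is obtained by renaming all actions outside $\Sigma$ to $*$. This preserves the sentences of $\Gamma$.

Fix $\mathbf n=(n_i)_{i\in I}\in\mathbb N^I$ and a labelled graph. An *$i$-path* is a path of length $n_i$ inside $\gamma_i$ that starts at a $\psi_i$-node and satisfies $\Phi_i$. An *$i$-prefix* is a prefix of an $i$-path, possibly of length $0$. The set of *moves* is
$$\Lambda=\Sigma\cup\{(i,k)\mid i\in I,\ 1\le k\le n_i\}.$$

The move $(i,k)$ stands for the first $k$ actions of the $i$-th witness. That witness is designed for $\mathfrak M|\gamma_i$. The next definition lists what can happen when it is used in $\mathfrak M|\gamma_j$.

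**Definition 4.** Let $j\in J$.

A *$j$-run* of $a\in\Sigma$ is an $a$-edge inside $\gamma_j$. The move $a$ is *$j$-blocked* at $s$ if $\langle a\rangle\gamma_j$ fails at $s$.

A *$j$-run* of $(i,k)$ is a path $s_0\dots s_k$ inside $\gamma_j$ such that $s_0\dots s_{k-1}$ is an $i$-prefix, and either $s_0\dots s_k$ is an $i$-prefix or $\gamma_i$ fails at $s_k$. The move $(i,k)$ is *$j$-blocked* at $s$ if one of the following holds:

- **(B1)** $\gamma_i\wedge\psi_i$ fails at $s$;
- **(B2)** some $i$-prefix from $s$ of length at most $k$ is not inside $\gamma_j$;
- **(B3)** for some $1\le r<k$, a $j$-run of $(i,r)$ from $s$ ends outside $\gamma_i$.

A *$j$-refutation* of $m_1\dots m_l\in\Lambda^*$ is a path from a $(\gamma_j\wedge\psi_j)$-node obtained by concatenating $j$-runs of $m_1,\dots,m_r$, for some $0\le r\le l$. If $r=l$, the path must violate $\Phi_j$. If $r<l$, the move $m_{r+1}$ must be $j$-blocked at its last node.

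**Definition 5.** A labelled graph is *$\mathbf n$-adequate* if:

- **(Pos)** for all $i\in I$, every $(\gamma_i\wedge\psi_i)$-node starts an $i$-path;
- **(Neg)** for all $j\in J$, every word in $\Lambda^*$ has a $j$-refutation.

The notions in Definition 4 only test node labels and assert that certain paths exist. Hence *a map that preserves node labels and labelled edges also preserves refutations*.

Areces et al. (2026), like Wang (2015), give each positive atom one private action. Li and Wang (2017) use two-step witnesses with marked intermediate states. The next lemma extends this device to arbitrary lengths, using only transitions that the skeleton permits.

**Lemma 2.** *$\Theta$ has a (finite) model iff some (finite) skeleton is $\mathbf n$-adequate for some $\mathbf n$. Given such a skeleton, the model can be chosen so that the $i$-th atom has a witness of length $n_i$.*

*Proof.* (⇒) Let $\mathfrak M$ satisfy $\Theta$, with witnesses $\pi_i$, and put $n_i=|\pi_i|$. Then (Pos) holds in the skeleton of $\mathfrak M$. Let $\pi(a)=a$, and let $\pi(i,k)$ be the prefix of $\pi_i$ of length $k$.

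*Claim.* If $s$ satisfies $\gamma_j$ and $m$ is not $j$-blocked at $s$, then in $\mathfrak M|\gamma_j$ the plan $\pi(m)$ is SE at $s$, and all its executions from $s$ are $j$-runs of $m$.

This is clear for $m\in\Sigma$, so let $m=(i,k)$. As (B1) fails, $s$ satisfies $\gamma_i\wedge\psi_i$. Hence every execution from $s$ in $\mathfrak M|\gamma_i$ of a prefix of $\pi_i$ extends to an execution of $\pi_i$, and is therefore an $i$-prefix.

Let $r<k$, and let $\rho$ be an execution from $s$ in $\mathfrak M|\gamma_j$ of the first $r$ actions of $\pi_i$. Assume inductively that $\rho$ is inside $\gamma_i$. Then the next action extends $\rho$ to an $i$-prefix, which is inside $\gamma_j$ because (B2) fails. So this action is executable in $\mathfrak M|\gamma_j$.

Every extension of $\rho$ by this action in $\mathfrak M|\gamma_j$ is an $i$-prefix or ends outside $\gamma_i$. It is thus a $j$-run of $(i,r+1)$. If $r+1<k$, it is inside $\gamma_i$ because (B3) fails. This proves the claim.

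If $m_1\dots m_l$ had no $j$-refutation, repeated use of the claim would make $\pi(m_1)\dots\pi(m_l)$ a witness for the $j$-th atom. So (Neg) holds.

(⇐) Take an $\mathbf n$-adequate skeleton. The states of the new model $\mathfrak M$ are the triples $(s,\tau,x)$ where:

- $s$ is a state of the skeleton, and provides the valuation;
- the *tag* $\tau$ is either blank, written $-$, or a pair $(i,\rho)$ with $\rho$ an $i$-prefix of positive length ending in $s$;
- $x\in\{0\}\cup J$.

There are finitely many triples if the skeleton is finite. Choose distinct actions $c_x$ and $b_{i,k}$ outside $\Sigma$, for $x\in\{0\}\cup J$ and $(i,k)\in\Lambda$. The transitions from $(s,\tau,x)$ are the following, *each for every value of $x'$*.

1. An edge $s\xrightarrow{a}s'$ with $a\in\Sigma$ gives an $a$-transition to $(s',-,x')$.
2. An edge $s\xrightarrow{*}s'$ gives a $c_x$-transition to $(s',-,x')$.
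3. The state is *ready* for $b_{i,k}$, with history $\rho$, in two cases: $k=1$ and $\rho=s$ is an $i$-prefix; or $k>1$ and $\tau=(i,\rho)$ with $\rho$ of length $k-1$. Only ready states have $b_{i,k}$-transitions. Call $s'$ *good* if $\rho s'$ is an $i$-prefix. A good $s'$ exists, since $k\le n_i$.
   - If $x\in J$ and some good $s'$ is outside $\gamma_x$, the transitions go to $(s',(i,\rho s'),x')$ for exactly these $s'$.
   - Otherwise, they go to $(s',(i,\rho s'),x')$ for all good $s'$, and to $(s',-,x')$ for all successors $s'$ of $s$ outside $\gamma_i$.

Projection to $s$ is a bounded morphism for $R$ and for each $R_a$ with $a\in\Sigma$. So it preserves the sentences of $\Gamma$.

*Positive atoms.* If $n_i=0$, the empty plan is a witness by (Pos). Otherwise, (Pos) makes every $(\gamma_i\wedge\psi_i)$-state ready for $b_{i,1}$. A state ready for $b_{i,k}$ has a $b_{i,k}$-successor in $\mathfrak M|\gamma_i$. Every such successor extends the history to an $i$-prefix, and is ready for $b_{i,k+1}$ if $k<n_i$. Hence $b_{i,1}\dots b_{i,n_i}$ is a witness.

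*Negative atoms.* Suppose that $\pi$ witnesses the $j$-th atom. A $(\gamma_j\wedge\psi_j)$-state exists, since the empty word has a refutation. So the set of states reached after any prefix of $\pi$ is nonempty. It is also closed under changing $x$, which has at least two values. Therefore no $c_x$ occurs in $\pi$.

Moreover, the initial set contains states with blank tags, and only $b_{i,k-1}$ produces the tags that $b_{i,k}$ needs when $k>1$. So $\pi$ factors into actions of $\Sigma$ and blocks $b_{i,1}\dots b_{i,k}$. Reading each such block as $(i,k)$ gives a word $w\in\Lambda^*$.

Take a $j$-refutation of $w$. Using states with $x=0$, it lifts to an execution in $\mathfrak M|\gamma_j$ of the corresponding prefix of $\pi$. If it covers all of $w$, this execution violates $\Phi_j$, a contradiction. Otherwise the next move is blocked at its last node $s$.

- If the move is in $\Sigma$, or (B1) holds, the next action is not executable in $\mathfrak M|\gamma_j$.
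- In case (B2), take a shortest $i$-prefix $\rho s'$ from $s$ that leaves $\gamma_j$. Continue the lift along $\rho$, choosing $x=j$ at the last state. There, all transitions of the next action leave $\gamma_j$.
- In case (B3), continue the lift along the given run of $(i,r)$. It ends with a blank tag, so $b_{i,r+1}$ is not executable.

Each case contradicts strong executability. ∎

### 3.2 Types and certificates

We now replace truth of the sentences in $\Gamma$ by local conditions and a parity condition. The next lemma is a form of the construction of Streett and Emerson (1989). We ignore propositional symbols that do not occur in $\Theta$.

Suppose that each node $t$ of a labelled graph $\mathfrak T$ carries a valuation, a priority $\Omega(t)$ and some *demands*. Each demand is a set of edges leaving $t$. A *typing* of a graph is a map $\lambda$ into $\mathfrak T$ such that:

- $\lambda$ preserves labelled edges;
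- every demand of $\lambda(s)$ contains the image of an edge leaving $s$;
- the image of every infinite path satisfies the parity condition.

A typed graph is a skeleton, with the valuation given by $\lambda$. We call $\lambda(s)$ the *type* of $s$.

**Lemma 3.** *One can compute such a $\mathfrak T$ in exponential time, with polynomially bounded priorities, so that:*

1. *in a typed graph, the sentences of $\Gamma$ true at $s$ are exactly those labelling $\lambda(s)$;*
2. *every (finite) skeleton is the image of a (finite) typed graph under a surjective bounded morphism.*

*Proof.* Put the sentences of $\Gamma$ and their negations in negation normal form, with distinct bound variables. Consider the usual evaluation game on their subformulas.

A *local type* $\alpha$ consists of a valuation, a set $\Delta$ of subformulas, and a choice of disjunct for each disjunction in $\Delta$. We require that:

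- the literals in $\Delta$ are true under the valuation;
- $\Delta$ is closed under the non-modal moves consistent with the choices;
- every cycle of these moves in $\Delta$ is won by Verifier;
- for each $\theta\in\Gamma$, exactly one of $\theta,\neg\theta$ is in $\Delta$.

A *letter* is a triple $(e,D,\alpha)$, where $e$ is an edge label and $D$ is a set of diamond subformulas applicable to $e$. A play *follows* a sequence of letters if it stays in the sets $\Delta$, respects the choices, and passes to each next letter $(e,D,\alpha)$ through a box applicable to $e$ or a diamond in $D$.

Call an infinite sequence *bad* if, from some position on, it is followed by a play that advances infinitely often and is lost by Verifier. A Büchi automaton with polynomially many states recognizes the bad sequences by guessing the play. Determinize and complement it, and keep the reachable states. Badness is unaffected by adding or removing a finite prefix. So *every* state of the resulting parity automaton accepts exactly the sequences that are not bad.

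The nodes of $\mathfrak T$ are the pairs of a state of this automaton and a letter. The state gives the priority, and the letter gives the valuation and the labels. There is an $e'$-edge from $(q,e,D,\alpha)$ to $(q',e',D',\alpha')$ if:

- the automaton moves from $q$ to $q'$ on $(e',D',\alpha')$; and
- $\Delta'$ contains the bodies of the diamonds in $D'$ and of the boxes in $\Delta$ applicable to $e'$.

Each diamond in $\Delta$ gives a demand, namely the outgoing edges whose $D'$ contains it.

For (1), let Verifier use the chosen disjuncts and edges that meet the demands. From a formula in $\Delta$, the play stays in the sets $\Delta$. She wins finite plays, and plays that eventually remain at one state, by the local conditions. She wins all other plays by the parity condition.

For (2), fix a positional strategy for Verifier on the skeleton that wins from all her winning positions. These positions and the strategy define a local type $\alpha(s)$ at each state $s$. Take as nodes all pairs $(s,t)$ where $t$ has local type $\alpha(s)$.

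For each edge $s\xrightarrow{e}s'$, give $(s,t)$ an $e$-edge to $(s',t')$. Here $t'$ is the successor of $t$ with letter $(e,D,\alpha(s'))$, and $D$ contains the winning diamonds at $s$ for which the strategy chooses this edge. The first projection is a surjective bounded morphism. The second is a typing, because plays that follow a path obey the winning strategy. ∎

Identify a set $W$ of types with the labelled subgraph of $\mathfrak T$ that it induces. The priorities of a path $t_0\dots t_r$ are $\Omega(t_1),\dots,\Omega(t_r)$. Their cost is the *cost* of the path, and their maximum is its *weight*.

**Definition 6.** A *support* for $(W,\mathbf n)$ chooses, for every $t\in W$:

- an edge into $W$ from each demand of $t$;
- an $i$-path in $W$ from $t$, for each $i$ such that $\gamma_i\wedge\psi_i$ holds at $t$.

Its *steps* are the chosen edges and the prefixes of positive length of the chosen paths. We require every infinite concatenation of steps to satisfy the parity condition.

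The pair $(W,\mathbf n)$ is a *certificate* if it has a support and $W$ satisfies (Neg). It is *bounded* if the refutations in (Neg) can be chosen with a common bound on their cost.

The link between finiteness and bounded counters in the next proof is familiar from the theory of limitedness (see Bojańczyk, 2015). Put $L=\max(\{1\}\cup\{n_i\mid i\in I\})$.

**Lemma 4.** *There is an $\mathbf n$-adequate skeleton iff some $(W,\mathbf n)$ is a certificate. There is a finite one iff some $(W,\mathbf n)$ is a bounded certificate.*

*Proof.* (⇒) Paths lift along surjective bounded morphisms, and so does adequacy. By Lemma 3, we may thus assume that the adequate skeleton has a typing $\lambda$. Let $W$ be the image of $\lambda$. As $\lambda$ preserves refutations, $W$ satisfies (Neg).

If the skeleton has $N$ states, the image of every path has cost at most $N$. Otherwise, a state of odd priority $p$ would repeat with no higher priority in between. Iterating that cycle would violate the parity condition.

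To obtain a support, consider the following game on $W$.

1. At $t$, Spoiler picks a demand of $t$, or an $i$ such that $n_i>0$ and $\gamma_i\wedge\psi_i$ holds at $t$.
2. Builder answers with an edge of that demand, or an $i$-path from $t$, in $W$.
3. Spoiler picks a prefix of positive length of the answer. Play continues at its end.

Builder wins if Spoiler is stuck or the resulting path satisfies the parity condition. Giving each prefix its weight as priority makes this a finite parity game.

Builder wins from every $t\in W$. She keeps track of a skeleton state of the current type, and answers with images of edges and $i$-paths from that state. A positional winning strategy is then a support. The $i$-paths of length zero are supplied directly by (Pos).

(⇐) Fix a support. Define a finite graph $B$ as follows. It has one node of each type $t\in W$. For each chosen path $t_0t_1\dots t_n$ with $n>0$, it also has a private chain of nodes of types $t_1,\dots,t_n$.

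To *equip* a node of type $t$, give it the demand edges chosen for $t$, directed to the copy of $W$ in $B$. Give it also an edge to the first node of each chain chosen for $t$. Edges are labelled as in $\mathfrak T$. Equip every node of $B$, including the chain nodes.

Cut an infinite path of $B$ before each edge added by equipping. After a finite prefix, this gives a concatenation of steps. So the path satisfies the parity condition.

For $N\in\mathbb N$, define a finite graph $C_N$. Its nodes are the pairs $(t,z)$ of type $t\in W$, where $z$ assigns a counter in $\{0,\dots,N\}$ to each odd priority. An edge from $t$ to $u$ in $W$ resets the counters below $\Omega(u)$, and increments counter $\Omega(u)$ if this priority is odd. The edge is present in $C_N$ whenever no counter then exceeds $N$. Every infinite path of $C_N$ satisfies the parity condition, since otherwise some counter would grow without bound. Equip every node of $C_N$.

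Let $\mathfrak S_N=B\cup C_N$, and let $\mathfrak S_\infty$ be $B$ together with the disjoint union of all $C_N$. An infinite path either stays in one $C_N$ or eventually stays in $B$. So these graphs are typed. By Lemma 3 their labels are truthful, and (Pos) holds because every node is equipped.

Now take a refutation in $W$ of cost at most $K$, and let $N\ge K+L$. Starting from zero counters, it lifts to $C_N$. The additional paths required by Definition 4 start on the refutation and have length at most $L$, so they lift as well. Lifts in $C_N$ are unique, so common prefixes remain common. The lift is therefore a refutation.

Thus $\mathfrak S_\infty$ is adequate. If $K$ bounds the certificate, the finite skeleton $\mathfrak S_{K+L}$ is adequate. ∎

### 3.3 Bounding the lengths

For $i\in I$, let $\mathcal G_i$ be an NFA for $\Phi_i$. For $j\in J$, let $\mathcal G_j$ be an NFA for $\neg\Phi_j$ with a total transition relation.

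Given $(W,\mathbf n)$, define an automaton $\mathcal N_j$ over $\Lambda$. Its states are the pairs $(t,y)$, with $t\in W$ and $y$ a state of $\mathcal G_j$, together with a sink.

- The pair $(t,y)$ is initial if $\gamma_j\wedge\psi_j$ holds at $t$ and $\mathcal G_j$ can reach $y$ from an initial state by reading $t$.
- There is an $m$-transition of priority $p$ from $(t,y)$ to $(u,y')$ if some $j$-run of $m$ in $W$ from $t$ to $u$ has weight $p$, and its nodes after the first can take $\mathcal G_j$ from $y$ to $y'$.
- If $m$ is $j$-blocked at $t$, there is an $m$-transition from $(t,y)$ to the sink. The sink loops on every move. These transitions have priority $0$.
- The final states are the sink and the pairs with $y$ final.

Accepting runs correspond to $j$-refutations. If a run has cost $K$, a corresponding refutation has cost between $K$ and $(K+2)L$. For the upper estimate, consider a factor with no priority above an odd $p$. It contains at most $K$ complete $j$-runs in which $p$ occurs, and at most two partial ones.

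Consequently, a pair $(W,\mathbf n)$ with a support is a certificate iff every $\mathcal N_j$ accepts all of $\Lambda^*$. It is bounded iff, in addition, every $\mathcal N_j$ is limited.

**Lemma 5.** *Fix $W$, $i$ and $j$, and let $\theta$ be a triple of a source state, a priority and a target state of $\mathcal N_j$. One can compute in exponential time an NFA $\mathcal K_{i,\theta}$ over $\{0,1\}$, independent of $\mathbf n$, such that $\theta$ is a transition on $(i,k)$ iff $\mathcal K_{i,\theta}$ accepts $0^k1^{n_i-k}$.*

*Proof.* The case where the source is the sink is trivial. Let the source be $(t,y)$. The NFA guesses an $i$-path in $W$ from $t$, one edge per input letter, and checks it with $\mathcal G_i$.

Suppose the target is a pair. While reading zeros, the NFA also checks $\gamma_j$, simulates $\mathcal G_j$ and records the weight. It guesses which zero is the last. At that zero, it may let the $j$-run end in a successor outside $\gamma_i$ while the $i$-path continues separately. It then compares the endpoint, the state of $\mathcal G_j$ and the weight with $\theta$.

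Suppose the target is the sink. If (B1) holds at $t$, the NFA accepts everything. It checks (B2) by finding a node outside $\gamma_j$ before reading any $1$. It checks (B3) as it checks a run, except that the step outside $\gamma_i$ occurs at a zero followed by another zero.

The NFA stores only a constant number of types, automaton states, priorities and flags. ∎

**Lemma 6.** *There is an exponential number $\beta$, computable from $\Theta$, such that if a (bounded) certificate exists, then one exists with all $n_i<2^\beta$.*

*Proof.* Fix a certificate $(W,\mathbf n)$, a support and an index $i$. Write $n=n_i$. Let $M_0,M_1$ be the Boolean transition matrices of the disjoint union of all $\mathcal K_{i,\theta}$, over all $j$ and $\theta$. The transitions on $(i,k)$ depend only on the pair $(M_0^k,M_1^{n-k})$.

Fix an accepting run of $\mathcal G_i$ on each chosen $i$-path. For $1\le k\le n$, the *record* at $k$ consists of $(M_0^k,M_1^{n-k})$ and the following data for each chosen $i$-path:

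- its node at position $k$;
- the state of $\mathcal G_i$ after reading that node;
- the weight of its prefix of length $k$.

A record has exponentially many bits. Choose $\beta$ so that there are fewer than $2^\beta$ possible records, for all $W$ and $i$.

If $n\ge2^\beta$, two positions $k<k'$ have the same record. Let $d=k'-k$. Delete positions $k+1,\dots,k'$ from every chosen $i$-path, and replace $n_i$ by $n-d$. The shortened paths are $i$-paths for the new length. Each new step has the same endpoints and weight as an old one, so we again have a support.

The new move $(i,r)$ is determined by $(M_0^r,M_1^{n-d-r})$.

- If $r\le k$, then $M_1^{n-d-r}=M_1^{k-r}M_1^{n-k'}=M_1^{n-r}$. So it has the transitions of the old move $(i,r)$.
- If $r>k$, then $M_0^r=M_0^{r-k}M_0^{k'}=M_0^{r+d}$. So it has the transitions of the old move $(i,r+d)$.

Other moves are unchanged. Each new $\mathcal N_j$ is thus, up to renaming, the old one restricted to a subalphabet. Universality and limitedness are inherited. Repeat until all lengths are below $2^\beta$. ∎

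### 3.4 The satisfiability algorithm

**Theorem 1.** *For infinite $\mathsf{Act}$, both $\mathsf{SAT}(\mathfrak L^\mu(\mathsf{Kh}))$ and $\mathsf{FINSAT}(\mathfrak L^\mu(\mathsf{Kh}))$ are in ExpSpace.*

*Proof.* Enumerate the specifications from Lemma 1, the sets $W$, and the vectors $\mathbf n$ with $\beta$-bit entries. By Lemmas 2, 4 and 6, it suffices to test whether $(W,\mathbf n)$ is a certificate, or a bounded certificate.

**(Check the support.)** The *summary* of a step is the triple of its source, weight and target. Enumerate the sets $H$ of such triples that contain no cycle whose largest weight is odd. A support exists iff, for some such $H$, all choices in Definition 6 can be made so that every step has its summary in $H$.

For demands, this is checked directly. For an $i$-path from $t$, consider the graph whose nodes record a type, a state of $\mathcal G_i$ and the weight so far. Restrict it as required by $\gamma_i$ and $H$. We need an accepting path of length exactly $n_i$ in this graph. Repeated squaring of its adjacency matrix decides this in exponential time.

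**(Encode the moves.)** The alphabet $\Lambda$ may be doubly exponential, so we cannot construct $\mathcal N_j$. Encode $(i,k)$ by the symbol $i$ followed by the $\beta$ bits of $k$, least significant first. Actions of $\Sigma$ encode themselves. The codes of words in $\Lambda^*$ are recognized by a deterministic automaton of exponential size.

We build an automaton $\mathcal N'_j$ that simulates $\mathcal N_j$ on codes and rejects all other words. On reading $i$, it guesses a triple $\theta$ with the current source. It also guesses an initial state $v_0$ and a further state $v_1$ of $\mathcal K_{i,\theta}$, and places one pointer on each.

When it reads bit $r$ of $k$, it computes bit $r$ of $n_i-k$ using a borrow bit. If the bit of $k$ is $1$, it advances the first pointer along an edge of $M_0^{2^r}$. If the bit of $n_i-k$ is $1$, it advances the second along an edge of $M_1^{2^r}$.

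At the end of the block, the first pointer must be at $v_1$ and the second at a final state. The automaton then enters the target of $\theta$ with the priority of $\theta$. All other transitions in the block have priority $0$.

By Lemma 5, $\mathcal N'_j$ accepts exactly the codes of the words accepted by $\mathcal N_j$, with the same costs. It can be constructed in exponential time.

**(Check the refutations.)** Test whether each $\mathcal N'_j$ accepts all codes. This is an inclusion test between finite automata. For finite satisfiability, also test limitedness by Proposition 1. Both tests use space polynomial in the size of the automata. ∎

## 4 Lower Bounds and an NP Fragment

### 4.1 One box suffices

The first reduction below follows the familiar hardness argument for conformant planning. The second recovers the actions without naming them.

**Theorem 2.** *For infinite $\mathsf{Act}$, satisfiability and finite satisfiability are ExpSpace-hard for both $\mathfrak L(\mathsf{Kh},[\cdot])$ and $\mathfrak L(\mathsf{Kh},\Box)$.*

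*Proof.* We use exponential corridor tiling, which is ExpSpace-complete (see van Emde Boas, 1997). The input is a set of tiles with horizontal and vertical matching relations, tiles $d_{\rm in}$ and $d_{\rm fin}$, and a number $n$ in unary. A solution is a correctly tiled rectangle of width $2^n$ whose first and last tiles are $d_{\rm in}$ and $d_{\rm fin}$.

A *configuration* is a valuation of the following symbols:

- $n$ bits for the current column $x$, and $n$ bits for a watched column $y$;
- symbols $l_d$ for the last tile, and $v_d$ for the last tile in column $y$;
- an error flag.

For a tile $d$, define an update $\delta_d$, with all tests referring to the old values. It increments $x$ modulo $2^n$ and makes $l_d$ the only true $l$-symbol. If $x=y$, it makes $v_d$ the only true $v$-symbol. It raises the flag in three cases:

- no last tile is recorded and $d\ne d_{\rm in}$;
- $x\ne0$ and $d$ horizontally mismatches a recorded last tile;
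- $x=y$ and $d$ vertically mismatches a tile recorded for column $y$.

All other values are unchanged.

Let $\mathit{init}$ say that all symbols except those of $y$ are false. Let $\mathit{goal}$ say that $x=0$, that $l_{d_{\rm fin}}$ holds, and that the flag is down. A word of tiles takes *every* initial configuration to the goal iff it lists a solution row by row.

The new value of each symbol $r$ under $\delta_d$ is given by a propositional formula $\delta_{d,r}$ of polynomial size. For a box-like operator $O$, put
$$\mathit{upd}_d(O)=\bigwedge_r\big((\delta_{d,r}\to Or)\wedge(\neg\delta_{d,r}\to O\neg r)\big).$$

*Named actions.* Consider
$$\mathsf A\bigwedge_d\big(\langle a_d\rangle\top\wedge\mathit{upd}_d([a_d])\big)\ \wedge\ \neg\mathsf{Kh}(\mathit{init},\mathit{goal}).$$
A solution gives a witness for $\mathsf{Kh}(\mathit{init},\mathit{goal})$ in every model of the first conjunct. If there is no solution, the sentence holds in the finite model of all configurations, where $a_d$ acts as $\delta_d$ and all other actions are empty.

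*One box.* Let $o$ be a fresh symbol. Put $\Box_d\theta=\Box(l_d\to\theta)$ and $\zeta=\Box\Box\bot\wedge\bigwedge_d\neg l_d$. Consider
$$\mathsf A\Big(o\to\big(\Box o\wedge\bigwedge_d\mathit{upd}_d(\Box_d)\big)\Big)\wedge\mathsf E\zeta\wedge\bigwedge_d\mathsf{Kh}(o\vee\zeta,l_d)\wedge\neg\mathsf{Kh}(o\wedge\mathit{init},\mathit{goal}).$$
A $\zeta$-state forces each witness for $\mathsf{Kh}(o\vee\zeta,l_d)$ to be a single action. This action is executable at all $o$-states, preserves $o$, and updates their configurations by $\delta_d$. So a solution again contradicts the last conjunct.

If there is no solution, take the previous finite model and make $o$ true throughout it. Add a state where all symbols are false. For each $d$, give this state an $a_d$-edge to a new dead end where only $l_d$ holds. The result satisfies the sentence.

In both cases, the sentence is unsatisfiable if a solution exists, and finitely satisfiable otherwise. Since ExpSpace is closed under complement, the theorem follows. ∎

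**Corollary 1.** *For infinite $\mathsf{Act}$, satisfiability and finite satisfiability are ExpSpace-complete for $\mathfrak L(\mathsf{Kh},[\cdot])$, $\mathfrak L(\mathsf{Kh},\Box)$ and $\mathfrak L^\mu(\mathsf{Kh})$.*

### 4.2 The length of witnesses

In the models built by Areces et al. (2026), every positive atom has a witness of length at most one. An action theory can force much longer ones.

**Corollary 2.** *For infinite $\mathsf{Act}$, every (finitely) satisfiable specification has a (finite) model in which all positive atoms have witnesses of at most doubly exponential length. Doubly exponential lengths are necessary already in $\mathfrak L(\mathsf{Kh},\Box)$.*

*Proof.* The upper bound follows from Lemmas 2, 4 and 6.

For the lower bound, use a symbol $g$ and $n$-bit numbers $m,c$. With bitwise updates as above, a sentence of size polynomial in $n$ can say the following.

- Some $g$-state exists, and every $g$-state has a $g$-successor and a $\neg g$-successor.
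- From a $g$-state, the $g$-successors increment $m$ modulo $2^n$. The $\neg g$-successors keep $m$ and have $c=0$.
- From a $\neg g$-state, all successors satisfy $\neg g$ and keep $m$. They reset $c$ to $0$ if $c=m$, and otherwise increment it modulo $2^n$.
- $\mathsf{Kh}(\neg g\wedge c=0,\ c=m)$ holds.

Every $m<2^n$ occurs at a state satisfying $\neg g\wedge c=0$. So the length $\ell$ of a witness satisfies $\ell\equiv-1\pmod{m+1}$ for all these $m$. Hence
$$\ell+1\ge\operatorname{lcm}(1,\dots,2^n)=2^{\Omega(2^n)}.$$
The sentence holds in the model of all valuations in which one action labels all permitted transitions. ∎

### 4.3 Announcements alone

Without boxes, nothing constrains the edges of a skeleton. Lemma 2 then shows that an ability in one submodel forces no nontrivial ability in a different one.

**Theorem 3.** *For infinite $\mathsf{Act}$, $\mathsf{SAT}(\mathfrak L(\mathsf{Kh},!))$ is NP-complete, and every satisfiable sentence has a model of polynomial size.*

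*Proof.* Hardness is inherited from propositional logic. For membership, guess a specification by Lemma 1. Its atoms are $\mathsf{Kh}^{\gamma_k}(\psi_k,\chi_k)$ with propositional arguments.

Given a set $S$ with a valuation, let $G_k$, $P_k$ and $Q_k$ be the truth sets of $\gamma_k$, $\gamma_k\wedge\psi_k$ and $\gamma_k\wedge\chi_k$. For $j\in J$, let $\mathcal F_j$ be the least family of sets that contains $P_j$, and contains $Q_i$ whenever $i\in I$, $G_i=G_j$ and some member of the family is included in $P_i$.

We claim that the specification is satisfiable iff some $S$ with a valuation satisfies:

(i) for all $i\in I$, if $P_i\ne\emptyset$ then $Q_i\ne\emptyset$;

(ii) for all $j\in J$, no member of $\mathcal F_j$ is included in $Q_j$.

(⇒) Condition (i) follows from strong executability. Condition (ii) follows by composing witnesses in $\mathfrak M|\gamma_j$.

(⇐) Put a $*$-edge between every ordered pair of states, including loops, and let all $n_i=2$. The $i$-paths are the triples in $P_i\times G_i\times Q_i$, so (i) gives (Pos).

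For (Neg), fix $j$ and a word of moves. Let $X$ be the set of endpoints of concatenated $j$-runs from $P_j$ along a prefix of this word. We show that, until a blocked move is met, $X$ includes a member of $\mathcal F_j$. This is true initially, and by (ii) it implies $X\ne\emptyset$.

Suppose that the next move $(i,k)$ is blocked nowhere in $X$. Then $X\subseteq P_i$ because (B1) fails, and $G_i\subseteq G_j$ because (B2) fails.

- If $k=1$, the new set of endpoints is $G_j$, which includes $P_j$.
- If $k=2$, the failure of (B3) gives $G_j\subseteq G_i$. The new set of endpoints is then $Q_i$, which belongs to $\mathcal F_j$.

So either a blocked move is met or, by (ii), some final endpoint is outside $Q_j$. Both give a refutation, and Lemma 2 yields a model.

Conditions (i) and (ii) depend only on the inclusions among the sets $\emptyset,G_k,P_k,Q_k$. Keep one state for each inclusion that fails. This leaves quadratically many states, which we guess and check in polynomial time. As all $n_i=2$, the model from Lemma 2 has polynomial size. ∎

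## 5 Final Remarks

Once formulas can describe transitions, plans matter for satisfiability, and one box raises its complexity from NP to ExpSpace. Fixpoints, temporal goals, announcements and the restriction to finite models then cost nothing further. The reason is that an unnamed witness affects satisfiability only through its length.

Two restrictions remain. Lemma 2 uses a new action for each step of each witness, so our upper bounds say nothing about a fixed finite set of actions. Lemma 1 needs knowing-how and announcement operators to apply to sentences. Natural next steps are to lift the second restriction, to add knowing-that operators for several agents, and to axiomatize $\mathfrak L(\mathsf{Kh},\Box)$.
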